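# Memorizing the Poison: Ultra-Wide ReLU Networks with Biases Tolerate $\tilde\Theta(n^{2/3})$ Obliviously Poisoned Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks that are trained by multi-epoch SGD until they fit every example of a poisoned training set. The $n$ clean examples lie on the unit sphere and have margin $\gamma$ for the neural tangent kernel. An adversary who knows the distribution, but not the sample, adds $k$ examples at new and distinct inputs. We let the width $m$ and the number of steps $T$ tend to infinity with $m\ge\ln^5T$.

For networks with biases, we prove that the expected test error is $\tilde O(k^{3/2}/(\gamma^2n))$, for every such distribution and in every dimension. An explicit attack achieves error $\Omega(\min\{1,k^{3/2}/n\})$ at constant margin. The worst-case tolerance is therefore $\tilde\Theta(n^{2/3})$. On the same instance, the same algorithm at polylogarithmic width has error $\tilde O(k/n)$. Without biases, four poisoned examples can force constant error. The upper bound rests on a new inequality for the ReLU kernel, which bounds the influence of an interpolated point by an absolute constant however the other points are placed.

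## 1. Introduction

A large network trained for many epochs fits its whole training set, including any examples planted by an adversary. Most guarantees against data poisoning apply only when this is prevented, by regularization, by early stopping, or by making one pass over the data. We ask how much poison a network can memorize and still generalize.

Our starting point is the work of Wang, Mianjy and Arora (2021). They showed that one-pass SGD on two-layer ReLU networks withstands a total corruption of order $\sqrt n$ when the width lies in a bounded range. In their experiments, accuracy under attack first rose and then fell with the width. They asked whether ultra-wide networks provably fail, and more broadly how much corruption SGD can tolerate on wide networks.

For interpolating networks, the usual tools give no answer. Two nearby inputs with opposite labels make the margin of the training set arbitrarily small and the norm of every interpolant arbitrarily large. Margin bounds are thus vacuous at $k=2$, and parameter counting is vacuous at large width. One might expect a constant number of poisoned examples to be fatal. We show that this is so for networks without biases, and false for networks with biases.

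Throughout, the clean data satisfy the margin assumption of Wang et al. (2021), and the poison does not repeat an input. Our contributions are the following.

- In Section 2, we show that moderately wide networks have error $\tilde O((k/\gamma^2+md)/n)$ in dimension $d$, however long SGD runs, when the iterate of least training loss is returned.
- In Section 3.1, we prove our main result. Ultra-wide networks with biases memorize all the poison and still have error $\tilde O(k^{3/2}/(\gamma^2n))$, provided the poison is independent of the clean sample. The bound does not depend on the dimension or on the distances between examples.
- In Section 3.2, we show that the exponent $3/2$ is optimal. About $n^{2/3}$ poisoned examples can defeat ultra-wide networks on a problem that narrower networks learn. This proves the failure that Wang et al. asked about, for multi-epoch training.
- In Section 3.3, we show that four poisoned examples can defeat ultra-wide networks without biases.

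### 1.1. Problem Setup

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, and labels are $\pm1$. The network is

$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\max\{0,\langle w_j,\bar x\rangle\}.$$

The network *with biases* has $\bar x=(x,1)/\sqrt2$. The network *without biases* has $\bar x=x$. The signs $a_j$ are uniform and stay fixed, and the $w_j$ start as independent standard Gaussian vectors. Clean examples come from a distribution $\mathcal D$.

**Assumption 1** (Ji & Telgarsky, 2020). There are $\gamma>0$ and a map $\bar v$ with $\|\bar v(w)\|\le1$ for all $w$, such that for $\mathcal D$-almost every $(x,y)$,

$$y\,\mathbb E_{w\sim\mathcal N(0,I)}\big[\langle\bar v(w),\bar x\rangle\mathbb 1[\langle w,\bar x\rangle\ge0]\big]\ge\gamma.$$

The training set consists of $n$ independent draws from $\mathcal D$ and a *poison set* of $k\ge1$ labeled points of $\mathbb S$. The poisoned inputs are distinct, and none is an atom of $\mathcal D$. This rules out two labels on one input, but inputs may be arbitrarily close. The poison never depends on the learner's random bits. It is *oblivious* if it is also independent of the clean sample.

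The learner runs $T$ steps of SGD on the logistic loss $\ell(z)=\ln(1+e^{-z})$, with a constant step size $\eta\in(0,1]$. Each step draws one training example uniformly at random. The output $\hat W$ is the iterate with the least loss on the poisoned training set. Its test error is $L(\hat W)=\mathbb P_{\mathcal D}(yf(x;\hat W)\le0)$.

Unless stated otherwise, $c$, $C$ and the constants hidden in $\lesssim$ and $\asymp$ are positive and absolute. A tilde hides logarithmic factors.

### 1.2. Related Work

**Data poisoning and model size.** Wang et al. (2021) give sufficient conditions for the robustness of one-pass SGD. Li et al. (2020) treat label noise with early stopping, and Frei et al. (2021) treat online SGD with adversarial label noise. Regularized kernel machines have bounded influence (Christmann & Steinwart, 2004), but the bounds diverge as the regularization vanishes. Biggio et al. (2012) introduced gradient-based poisoning of support vector machines.

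Manoj & Blum (2021) relate backdoors to excess capacity, and Hoang (2024) shows that high-dimensional linear models are easier to manipulate. Halder et al. (2026) derive poisoning exponents in solvable models. Mohgaonkar et al. (2026) compute label-poisoning certificates for wide networks on a given dataset. We know of no earlier bound on the test error of an interpolating network that allows arbitrarily placed poison and holds for every distribution with a margin.

**Interpolation by wide networks.** Wide networks follow their neural tangent kernel (Jacot et al., 2018), and logistic training tends to the maximum-margin solution (Soudry et al., 2018; Nacson et al., 2019). The ReLU kernel has the same function space as the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021). We use the Taylor-coefficient method of Chen & Xu.

The cost of interpolating random noise is studied by Rakhlin & Zhai (2019), Mallinar et al. (2022) and Kornowski et al. (2023), under particular input models. Stability bounds for kernel interpolation (De Marchi & Schaback, 2010; Hangelbroek et al., 2010) assume well-spread points in a fixed dimension, which an adversary need not supply.

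Our proof also uses leave-one-out analysis through dual coefficients (Jaakkola & Haussler, 1999; Vapnik & Chapelle, 2000) and piecewise linear solution paths (Cauwenberghs & Poggio, 2000). Its central step is in the spirit of weighted energy estimates for elliptic equations.

## 2. Warm-up: Moderately Wide Networks

At moderate width, SGD quickly finds an iterate of small training loss, and the network has too few parameters to overfit afterwards.

**Theorem 2.1.** Suppose Assumption 1 holds, with or without biases. Let $n\ge2$, $k\le n$, $m\ge C(\ln n/\gamma)^8$ and $T\ge n/(\eta k)$. For every poison set, oblivious or not,

$$\mathbb E\,L(\hat W)\lesssim\frac{k\ln^2n}{\gamma^2n}+\frac{md\ln n}{n}.$$

The proof, in Appendix A, combines the argument of Ji & Telgarsky (2020) with a counting bound. At constant margin and with $md\ln n\ll n$, the tolerated amount of poison is nearly linear in $n$.

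## 3. Ultra-Wide Networks

Fix $n,k,d$ and $\eta$. By the *ultra-wide limit* we mean $m,T\to\infty$ subject to $m\ge\ln^5T$. Let $L^+$ and $L^-$ be the upper and lower limits of $\mathbb E\,L(\hat W)$.

Multiplied by $2\pi$, the tangent kernel of the network is

$$K(x,x')=s(\pi-\arccos s),\qquad s=\langle\bar x,\bar x'\rangle.$$

Let $\mathcal H$ be its reproducing kernel Hilbert space. Let $F$ be the function of least norm in $\mathcal H$ with $y_aF(x_a)\ge1$ for every training example, clean or poisoned. With biases, $K$ is strictly positive definite (Appendix C.1), so $F$ exists. The optimality conditions are

$$F=\sum_a\alpha_ay_aK(\cdot,x_a),\qquad\alpha_a\ge0,\qquad y_aF(x_a)=1\text{ whenever }\alpha_a>0.\tag{1}$$

The following version of known results is proved in Appendix B.

**Proposition 3.1.** Fix a training set for which $F$ exists, and an input $x$ with $F(x)\ne0$. In the ultra-wide limit, $f(x;\hat W)$ has the sign of $F(x)$ with probability tending to one. So does the last iterate.

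In particular, the network fits all the poison. Fatou's lemma gives

$$\mathbb P(yF(x)<0)\le L^-\le L^+\le\mathbb P(yF(x)\le0),\tag{2}$$

where the probabilities are over the training set and a fresh example. The bounds on $L^\pm$ below also hold for the last iterate.

### 3.1. Regime I (with biases): fewer than $n^{2/3}$ poisoned examples

**Theorem 3.2 (Robustness of interpolation).** Consider the network with biases under Assumption 1. For every $d$, every $n$ and every oblivious poison set of size $k$,

$$L^+\le C\,\frac{k^{3/2}\sqrt{\ln(2k)}}{\gamma^2\,n}.$$

The adversary can make $\|F\|_{\mathcal H}$ as large as it likes. The next result shows that this norm does not translate into large predictions. For a finite set $S\subset\mathbb S$ and $z\in S$, let $\lambda_{z,S}$ be the function of least norm that equals $1$ at $z$ and $0$ on $S\setminus\{z\}$.

**Theorem 3.3 (Bounded influence).** With biases, $\sup_x|\lambda_{z,S}(x)|\le C$ for all $d$, $S$ and $z$. Moreover, suppose Assumption 1 holds, and let $F_0$ be the maximum-margin function of the clean sample. Adding any $k$ labeled points at new and distinct inputs, even chosen after seeing the sample, gives $\sup_x|F(x)-F_0(x)|\le Ck/\gamma$.

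### 3.2. Regime II (with biases): more than $n^{2/3}$ poisoned examples

**Theorem 3.4 (Optimality).** Let $k\ge C$ and $n\ge1$. There are a distribution in dimension $d\le k+1$ satisfying Assumption 1 with $\gamma=1/7$, and an oblivious poison set of size at most $k$, for which the network with biases has

$$L^-\ge c\min\{1,\ k^{3/2}/n\}.$$

### 3.3. Regime III (without biases): four poisoned examples

**Theorem 3.5.** Let $n\ge C$. There are a distribution in dimension $\lceil n^{2/3}\rceil+3$ satisfying Assumption 1 with $\gamma=1/4$, and an oblivious poison set of size four, for which the network without biases has $L^-\ge1/7$.

Two remarks are in order.

First, these results show that width can hurt. Take $k=\lceil n^{2/3}\rceil$ in Theorem 3.4. By Theorem 2.1, every width between $C\ln^8n$ and $n^{1/4}$ has error $\tilde O(n^{-1/12})$ for all large $T$. With the same distribution, poison, step size and a sufficiently large $T$, all sufficiently wide networks have error bounded below by a constant. Theorem 3.5 gives the same separation without biases, using four points.

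Second, Theorem 3.2 covers random label flips when $\mathcal D$ has no atoms. Given the flipped positions, the flipped examples are independent of the others. At fixed $\gamma$, the error therefore vanishes for flip rates $o(n^{-1/3}/\ln n)$, although every flipped label is memorized. The one-pass guarantee of Wang et al. (2021) allows rates $\tilde O(n^{-1/2})$.

## 4. Proof sketch

Complete proofs are in the appendices.

### 4.1. Proof sketch of Theorems 3.2 and 3.3

1. Up to a smoother remainder, $K$ is a constant minus the Euclidean distance. Fix a point $z$, and let $r$ be the distance to $z$. An exact identity for distances shows that division by $r$ has a positive quadratic form. This survives the remainder (Lemma C.2), and gives a bound on $\lambda_{z,S}$ that is uniform over all scales.
2. We tighten the poisoned constraints continuously. This writes $F-F_0$ as a mixture of functions $\pm\lambda_{z,S}$ of total weight $O(k/\gamma)$.
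3. Let $\varphi(x)$ be the conditional variance of the kernel at $x$ given the poisoned inputs. It vanishes on the poison, so testing $F$ against a multiple of $\varphi$ isolates the clean coefficients. The function $\varphi$ is built from a projection of rank $k$, whose Hilbert–Schmidt norm is $\sqrt k$. Hence $\sum_{\rm clean}\alpha_i\varphi(x_i)\lesssim k\sqrt k/\gamma^2$.
4. All but $2k$ of the leave-one-out errors contribute at least $c/\sqrt{\ln(2k)}$ to this sum.

### 4.2. Proof sketch of Theorems 3.4 and 3.5

1. A close pair with opposite labels creates a linear term of constant size far from the pair. Order $k$ aligned pairs create a term of size $k$.
2. We add order $k$ orthogonal negative examples, each with correlation about $k^{-1/2}$ with that term. Each needs a coefficient of order $\sqrt k$. Together they push the constant term of $F$ down by order $k^{3/2}$.
3. A positive class with fewer than $ck^{3/2}$ examples can resist only through large coefficients. Then $F$ has spikes at these examples and is negative on a constant fraction of the class.
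4. Without biases, the odd part of $F$ is linear. One close pair and its antipodal copy can then make the linear term arbitrarily large.

## 5. Discussion and Future Work

At constant margin, we have determined the worst-case cost of oblivious poison for ultra-wide ReLU networks with biases, up to a factor $\sqrt{\ln k}$. Memorizing $k$ poisoned examples can cost about $\sqrt k$ times more than it costs a narrow network to ignore them, and never much more than that.

Three questions remain. First, Theorem 3.2 needs an oblivious adversary, whereas the adversary of Wang et al. (2021) sees the sample. Our attacks apply to that stronger adversary, but we do not know its optimal exponent. Second, our ultra-wide results concern a limit of long training. They do not locate the width at which the transition occurs, and they make no claim about one-pass SGD. Third, we have not determined the optimal dependence on $\gamma$ or the effect of depth.

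## A. Proof of Theorem 2.1

In Appendices A and B, step $t$ uses example $i_t$. We write

$$Q_t=-\ell'(y_{i_t}f(x_{i_t};W_t))\in[0,1],\qquad A_t=\eta\sum_{t'<t}Q_{t'}.$$

By time $t$, each neuron has moved at most $A_t/\sqrt m$.

Put $\rho=C_1\ln n/\gamma$, $G=C_2\rho^2$ and $\tau=G/\sqrt m$, with $C_1$ and then $C_2$ large. Let $\bar U$ have rows $a_j\bar v(w_{j,0})/\sqrt m$, and let $U=W_0+\rho\bar U$. Condition on the training set. By subgaussian, Hoeffding and Chernoff bounds, the following hold with probability at least $1-1/n$:

- At every training input, $|f(x;W_0)|\le C\sqrt{\ln n}$.
- At every training input, at most $2\tau m$ neurons have $|\langle w_{j,0},\bar x\rangle|\le\tau$.
- At every clean example, $y\langle\nabla f(x;W_0),\bar U\rangle\ge\gamma/2$.

Suppose $A_t\le G$. Only the neurons in the second item can have changed activation. So replacing $\nabla f(x;W_0)$ by $\nabla f(x;W_t)$ changes its inner product with $W_0$ by at most $2\tau^2\sqrt m\le1$, and its inner product with $\bar U$ by at most $2\tau\le\gamma/4$.

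Define the convex function $R_t(W)=\ell(y_{i_t}\langle\nabla f(x_{i_t};W_t),W\rangle)$. Then $R_t(U)\le1/n$ on a clean step, and $R_t(U)\le2\rho$ on a poisoned step. By homogeneity, $R_t(W_t)$ is the actual loss of step $t$. Also $\|\nabla R_t(W_t)\|^2\le Q_t\le R_t(W_t)$. Convexity and $\eta\le1$ give

$$\|W_{t+1}-U\|^2\le\|W_t-U\|^2-\eta R_t(W_t)+2\eta R_t(U).$$

Let $T_0=\lceil n/(\eta k)\rceil$. Let $\sigma$ be the first time by which more than $C\ln n/\eta$ poisoned steps have been taken, capped at $T_0$. The expected number of poisoned steps before $T_0$ is at most $2/\eta$. Hence $\sigma=T_0$ with probability at least $1-1/n$. Induction on $t\le\sigma$ gives

$$A_t\le\eta\sum_{t'<t}R_{t'}(W_{t'})\le\rho^2+C\rho\ln n\le G.$$

The conditional mean of $R_t(W_t)$ is the training loss $\hat R(W_t)$. Therefore

$$\mathbb E\min\{1,\hat R(\hat W)\}\le\frac G{\eta T_0}+\frac2n\lesssim\frac{\rho^2k}n.$$

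The classification error $\hat L$ on the clean sample is at most $\min\{1,3\hat R\}$.

On $2n$ points, there are at most $(2n+1)^{m(d+1)}$ activation patterns. Given the pattern, the outputs are linear in $W$. So the number $\Pi$ of error patterns is at most $(2n+1)^{2m(d+1)}$. By the relative deviation inequality (Vapnik, 1998), with probability $1-\delta$ every $W$ satisfies $L(W)\le2\hat L(W)+C\ln(4\Pi/\delta)/n$. Integrating over $\delta$ finishes the proof. ∎

## B. Proof of Proposition 3.1

Fix $\delta>0$. In this appendix only, $C$ may depend on the training set, $x$, $\eta$ and $\delta$, but not on $m$, $T$ or $t$. Define

$$F_t=\frac\eta{2\pi}\sum_{t'<t}Q_{t'}y_{i_{t'}}K(\cdot,x_{i_{t'}}),\qquad\bar A=\ln^{1.1}T,\qquad\tau=\bar A/\sqrt m.$$

Consider the training inputs together with $x$. By the Markov and Chebyshev inequalities, the following hold at these inputs with probability $1-\delta$. The initial outputs are bounded by $C$. The initial tangent kernel is within $C/\sqrt m$ of $K/2\pi$. At most $C\tau m$ neurons have an initial preactivation in $[-\tau,\tau]$.

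While $A_t\le\bar A$, all other neurons keep their activations. Each exceptional neuron changes an output by at most $\eta Q_{t'}/m$ in step $t'$. Since $\bar A^2/\sqrt m\to0$, at these inputs

$$|f(\cdot;W_t)-F_t|\le C+C\bar A(\tau+m^{-1/2})\le C.\tag{3}$$

Let $\bar Q_t$ be the conditional mean of $Q_t$. The process $\exp\sum_{t'<t}(\bar Q_{t'}/2-Q_{t'})$ is a supermartingale. So with probability $1-\delta$, we have $\sum_{t'<t}\bar Q_{t'}\le C(1+A_t)$ for all $t$. We work on both events.

For $t\ge1$, set $E_t=F_t-F\ln t$ and $\mu_a=y_aF_t(x_a)$. Expanding the square and using (1),

$$\|E_{t+1}\|^2-\|E_t\|^2\le CQ_t(\mu_{i_t}-\ln t)_++\frac2t\sum_a\alpha_a(\ln t-\mu_a)_++C(Q_t^2+t^{-2}).$$

Suppose $A_t\le\bar A$. By (3), the value of $-\ell'$ at example $a$ is within a factor $C$ of $\min\{1,e^{-\mu_a}\}$. The first term is thus at most $C/t$. Since $|\mu_a|\le t$, we have $(\ln t-\mu_a)_+/t\le2\min\{1,e^{-\mu_a}\}$, so the second term is at most $C\bar Q_t$. Also $Q_t\le C\bar Q_t$. Summing gives

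$$\|E_{t+1}\|^2\le C(1+\ln t+A_{t+1}).$$

On the other hand, $A_{t+1}\le2\pi\langle F_{t+1},F\rangle\le C(1+\ln t+\|E_{t+1}\|)$. So both $\|E_{t+1}\|^2$ and $A_{t+1}$ are at most $C(1+\ln t)$. For large $T$ this is below $\bar A$, and induction extends the bounds to all $t\le T$.

We conclude that $f(\cdot;W_t)=F\ln t+O(1+\sqrt{\ln t})$ at the training inputs and at $x$, uniformly over $1\le t\le T$. This proves the claim for $W_T$, and shows that its training loss tends to zero. For fixed $t_0$, the training losses of $W_0,\dots,W_{t_0}$ stay bounded away from zero. So the index of $\hat W$ tends to infinity, which proves the claim for $\hat W$. ∎

## C. Proofs of Theorems 3.2 and 3.3

### C.1. Kernel inequalities

For symmetric kernels, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X\precsim Y$ means $X\preceq CY$. Products of kernels are pointwise. By Schur's theorem, multiplication by a positive semidefinite kernel preserves both relations.

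For a function $g$, we write $g$ and $g'$ for its values at $x$ and $x'$. Thus $gg'\preceq\|g\|_{\mathcal H}^2K$. For signed measures $\nu$ and $\rho$, we write

$$\nu(g)=\int g\,d\nu,\qquad X\nu=\int X(\cdot,x')\,d\nu(x'),\qquad\langle\nu,\rho\rangle_X=\nu(X\rho),\qquad\|\nu\|_X^2=\langle\nu,\nu\rangle_X.$$

Measures in this appendix have finite support. For a finite set $S$, we let $K^S$ be the reproducing kernel of the subspace of functions vanishing on $S$.

Put $\omega=\langle x,x'\rangle$ and $D=\sqrt{1-\omega}=\|x-x'\|/\sqrt2$. Then $s=(1+\omega)/2=1-D^2/2$ lies in $[0,1]$, and

$$K=s\Big(\frac\pi2+\arcsin s\Big)=\frac\pi2s+\sum_{j\ge1}b_js^{2j},\qquad b_j\asymp j^{-3/2}.\tag{4}$$

On distinct points, the Gram matrix of $s^{2j}$ tends to the identity. So $K$ is strictly positive definite. Equation (4) also shows that every Taylor coefficient $c_j$ of $K$ in $\omega$ is positive.

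Since $\arccos s=2\arcsin(D/2)$, we also have

$$K=\pi-D+R,\qquad R=-\frac\pi2D^2+D^3B(\omega),\tag{5}$$

where $B$ is analytic on $|1-\omega|<4$. For $j\ge2$, the coefficients of $-D$ and $D^3$ in $\omega$ are positive, of orders $j^{-3/2}$ and $j^{-5/2}$. Those of $B$ decay geometrically. Hence the coefficients of $R$ are $O((j+1)^{-5/2})$, and $c_j\asymp(j+1)^{-3/2}$.

Let $M=2+2\omega+D^3$, whose coefficients are $\asymp(j+1)^{-5/2}$. Each $\omega^j$ is positive semidefinite, so comparing coefficients gives

$$1+\omega\precsim K,\qquad K^2\precsim K,\qquad K\precsim2-D\precsim K,\qquad\pm R\precsim M\precsim K.\tag{6}$$

The second relation implies $\|gh\|_{\mathcal H}\lesssim\|g\|_{\mathcal H}\|h\|_{\mathcal H}$.

Now fix $z\in\mathbb S$, and put $r(x)=D(x,z)$ and $u(x)=\pi-K(x,z)$. By (5), $u/r=1+\pi r/2-r^2B$. So each of $r$, $u$ and $u/r$ has the form $\sum_jg_j\langle x,z\rangle^j$ with $g_j=O((j+1)^{-3/2})$. Each therefore has squared norm at most $\sum_jg_j^2/c_j\lesssim1$ in $\mathcal H$.

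Define the *pinned* version of a kernel by

$$X^\circ(x,x')=X(x,x')-X(x,z)-X(z,x')+X(z,z).$$

Pinning preserves $\preceq$, because it replaces $\nu$ by $\nu-\nu(1)\delta_z$ in the quadratic form. Let $\Gamma=(-D)^\circ=r+r'-D$, which is a multiple of the covariance of Lévy's Brownian motion. Direct expansion gives $\omega^\circ=r^2+r'^2-D^2$ and

$$K^z=\Gamma+R^\circ-\frac{uu'}\pi,\qquad2(r+r')\Gamma=2rr'+\Gamma^2+\omega^\circ.\tag{7}$$

The second identity drives the proof. It shows that, on $\mathbb S\setminus\{z\}$, the kernel

$$V:=\Big(\frac1r+\frac1{r'}\Big)\Gamma=1+\frac{\Gamma^2}{2rr'}+\frac{\omega^\circ}{2rr'}\tag{8}$$

is a sum of three positive semidefinite kernels.

**Lemma C.1.**

(a) $\Gamma\precsim K^z\precsim\Gamma$ and $K\precsim1+\Gamma$.

(b) Each of $rr'$, $uu'$, $\omega^\circ$, $M^\circ$ and $\Gamma^2$ is $\precsim\Gamma$.

(c) On $\mathbb S\setminus\{z\}$, we have $K\precsim V$ and $M^\circ\precsim rr'V$.

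*Proof.* (a) Pinning (6) gives $\Gamma\precsim K^\circ\precsim\Gamma$. We have

$$\|\nu\|_{K^\circ}=\|\nu-\nu(1)\delta_z\|_K,\qquad\|\nu\|_{K^z}=\min_a\|\nu-a\delta_z\|_K.$$

Since $1\precsim K$, every $a$ satisfies $|\nu(1)-a|\lesssim\|\nu-a\delta_z\|_K$. So the two norms are comparable. Finally, $\|\nu\|_K\le\|\nu\|_{K^\circ}+\sqrt\pi|\nu(1)|$.

(b) Each of $rr'$, $uu'$, $\omega$, $M$ and $\Gamma^2$ is $\precsim K$. For the last one, use $\Gamma\precsim K^z\preceq K$ and (6). Now pin these relations. Pinning does not change $rr'$, $uu'$ or $\Gamma^2$.

(c) By (b), $rr'\Gamma\precsim\Gamma^2$. Dividing by $rr'$ gives $\Gamma\precsim V$, and hence $K\precsim V$.

For the second claim, substitute $D=r+r'-\Gamma$ in $M^\circ=2\omega^\circ+D^3-r^3-r'^3$ and use (7). This gives

$$M^\circ=2\omega^\circ+\tfrac32(r+r')(\Gamma^2-\omega^\circ)-\Gamma^3.$$

If $X\succeq0$, then $(1\mp r)(1\mp r')X\succeq0$, which says that $\pm(r+r')X\preceq(1+rr')X$. Therefore

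$$M^\circ\precsim(1+rr')(\Gamma^2+\omega^\circ).$$

By (b), $rr'\Gamma^2\precsim\Gamma^3\precsim\Gamma^2$ and $rr'\omega^\circ\precsim\Gamma^2$. So $M^\circ\precsim\Gamma^2+\omega^\circ\preceq2rr'V$. ∎

**Lemma C.2 (Weighted energy inequality).** There is an absolute constant $\Lambda>0$ such that every measure $\nu$ on $\mathbb S\setminus\{z\}$ satisfies

$$\big\langle(r^{-1}+\Lambda)\nu,\ \nu\big\rangle_{K^z}\ge\tfrac14\|\nu\|_V^2.$$

*Proof.* By (7) and (8),

$$\langle\nu/r,\nu\rangle_{K^z}=\tfrac12\|\nu\|_V^2+\langle\nu/r,\nu\rangle_{R^\circ}-\tfrac1\pi\nu(u/r)\,\nu(u).$$

Since $\pm R^\circ\precsim M^\circ$, the middle term has absolute value at most $C\|\nu/r\|_{M^\circ}\|\nu\|_{M^\circ}$. By Lemma C.1, this is at most $C\|\nu\|_V\|\nu\|_{K^z}$. Likewise, $|\nu(u/r)|\lesssim\|\nu\|_K\lesssim\|\nu\|_V$ and $|\nu(u)|\lesssim\|\nu\|_{K^z}$. The right side is thus at least

$$\tfrac12\|\nu\|_V^2-C\|\nu\|_V\|\nu\|_{K^z}\ge\tfrac14\|\nu\|_V^2-C^2\|\nu\|_{K^z}^2.$$

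Take $\Lambda=C^2$. ∎

### C.2. Proof of Theorem 3.3

For the first claim we may assume $x\notin S$. Let

$$\rho=\delta_x-\sum_{a\in S}\lambda_{a,S}(x)\delta_a$$

be the interpolation residual at $x$. Then $K\rho=K^S(\cdot,x)$ vanishes on $S$, and $\|\rho\|_K^2=K^S(x,x)\le\pi$.

Let $\nu$ be $\rho$ with its atom at $z$ removed. Since $(K\rho)(z)=0$, we have $K^z\nu=K\rho$. Lemma C.2 gives

$$\tfrac14\|\nu\|_V^2\le(r(x)^{-1}+\Lambda)K^S(x,x)\lesssim1,$$

because $K^S(x,x)\le K^z(x,x)\le2u(x)\lesssim r(x)$. Hence $|\nu(1)|\le\|\nu\|_V\lesssim1$. Also $|\rho(1)|\lesssim\|\rho\|_K\lesssim1$. The claim follows from $\lambda_{z,S}(x)=\nu(1)-\rho(1)$.

For the second claim, divide the expectation in Assumption 1 by $\gamma$. This gives $h\in\mathcal H$ with $\|h\|_{\mathcal H}\le1/\gamma$ and $yh(x)\ge1$ almost surely. In particular, $\|F_0\|_{\mathcal H}\le1/\gamma$. Note also that $\gamma\le1$. Let $P$ be the set of poisoned inputs. The claim follows by applying the next lemma to point evaluations.

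**Lemma C.3.** For every bounded linear functional $\Psi$ on $\mathcal H$,

$$|\Psi(F-F_0)|\lesssim\frac k\gamma\,\sup_{z\in P,\ S\ni z}|\Psi(\lambda_{z,S})|.$$

*Proof.* Merge repeated clean examples. For $z\in P$ with label $y_z$, put $\beta_z=(1-y_zF_0(z))_+\lesssim1/\gamma$. For $\theta\in[0,1]$, let $F^\theta$ be the function of least norm that satisfies the clean constraints and $y_zF^\theta(z)\ge1-(1-\theta)\beta_z$ for all $z\in P$. Then $F^0=F_0$ and $F^1=F$.

Each $F^\theta$ is the least-norm function that meets the constraints with equality on some subset $S$ of the training inputs. For fixed $S$, that function is affine in $\theta$, so the optimality conditions hold on a closed interval of $\theta$. Finitely many such intervals cover $[0,1]$. Thus $F^\theta$ is continuous and piecewise affine, with derivative $\sum_{z\in S\cap P}y_z\beta_z\lambda_{z,S}$ on each piece. Integrate over $\theta$. ∎

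### C.3. The conditional variance as a test function

Let $\varphi(x)=K^P(x,x)$ and $\Delta(x)=\min_{z\in P}D(x,z)$.

**Lemma C.4.** $\varphi(x)\gtrsim\Delta(x)/\sqrt{\ln(2k)}$.

*Proof.* Let $x\notin P$, and let $\rho$ be the interpolation residual at $x$ for the set $P$. Then $\varphi(x)=\|\rho\|_K^2$. By Theorem 3.3, the $k$ weights of $\rho$ on $P$ are bounded by $C$ in absolute value. Since $s^{2j}\le e^{-jD^2}$,

$$\|\rho\|_{s^{2j}}^2\ge1-2Cke^{-j\Delta(x)^2}\ge\tfrac12$$

for all $j\ge j_0$, where $j_0\asymp\ln(2k)/\Delta(x)^2$. By (4), $\varphi(x)\ge\frac12\sum_{j\ge j_0}b_j\gtrsim j_0^{-1/2}$. ∎

**Lemma C.5.** For $h\in\mathcal H$, $z\in P$ and every finite $S\ni z$,

$$\|h\varphi\|_{\mathcal H}\lesssim\sqrt k\,\|h\|_{\mathcal H},\qquad|\langle\lambda_{z,S},h\varphi\rangle_{\mathcal H}|\lesssim\sqrt k\,\|h\|_{\mathcal H}.$$

The second bound does not follow from the first, since $\|\lambda_{z,S}\|_{\mathcal H}$ is unbounded.

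*Proof.* We have $\varphi=\pi-\sum_{j\le k}\tilde e_j^2$ for orthonormal functions $\tilde e_j\in\mathcal H$. The tensor $\sum_j\tilde e_j\otimes\tilde e_j$ has norm $\sqrt k$. So $\sum_j\tilde e_j^2$ has norm at most $\sqrt k$ in the space of $K^2$. The first bound follows from (6).

For the second, write $\lambda_{z,S}=K\rho$ with $\rho$ supported on $S$. Let $\rho_0$ be $\rho$ without its atom at $z$, and put $\nu=\rho_0/(r^{-1}+\Lambda)$. We have $K^z\rho_0=\lambda_{z,S}-K(\cdot,z)/\pi$, and $\lambda_{z,S}$ vanishes on the support of $\nu$. By Lemmas C.2 and C.1,

$$\tfrac14\|\nu\|_V^2\le\langle\rho_0,\nu\rangle_{K^z}=-\tfrac1\pi\nu(K(\cdot,z))\lesssim\|\nu\|_K\lesssim\|\nu\|_V.$$

Hence $\|\nu\|_V\lesssim1$.

Conditioning first on $z$ gives

$$\varphi=2u-\frac{u^2}\pi-\sum_{j<k}e_j^2,$$

where the $e_j$ are orthonormal in the space of $K^z$. Put $g=(1+\Lambda r)h$, so that $\|g\|_{\mathcal H}\lesssim\|h\|_{\mathcal H}$. Since $\varphi(z)=0$,

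$$\langle\lambda_{z,S},h\varphi\rangle_{\mathcal H}=\rho_0(h\varphi)=\nu\Big(g\,\frac ur\Big(2-\frac u\pi\Big)\Big)-\frac\nu r\Big(g\sum_{j<k}e_j^2\Big).$$

The first term has absolute value at most $C\|g\|_{\mathcal H}\|\nu\|_K\lesssim\|h\|_{\mathcal H}$.

The second term pairs $\nu/r$ with the diagonal of the tensor $g\otimes\sum_je_j\otimes e_j$. By Cauchy–Schwarz, its absolute value is at most

$$\sqrt k\,\|g\|_{\mathcal H}\,\|\nu/r\|_{K(K^z)^2}.$$

By Lemma C.1, $K(K^z)^2\precsim(1+\Gamma)\Gamma^2\precsim\Gamma^2\preceq2rr'V$. So the last norm is at most $C\|\nu\|_V\lesssim1$. ∎

### C.4. Proof of Theorem 3.2

Condition on the oblivious poison set, and draw $n+1$ clean examples. Let $F$ be the maximum-margin function of all these data, with coefficients as in (1). Let $h$ be the margin function from Section C.2.

Since $\varphi$ is nonnegative and vanishes on $P$,

$$\sum_{i\text{ clean}}\alpha_i\varphi(x_i)\le\sum_a\alpha_ay_ah(x_a)\varphi(x_a)=\langle F,h\varphi\rangle_{\mathcal H}.$$

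By Lemmas C.3 and C.5, the right side is at most $C\sqrt k/\gamma^2+Ck^{3/2}/\gamma^2$. Lemma C.4 then gives

$$\sum_{i\text{ clean}}\alpha_i\Delta(x_i)\lesssim\frac{k^{3/2}\sqrt{\ln(2k)}}{\gamma^2}.\tag{9}$$

Let $F^{-i}$ be the solution with clean example $i$ removed. Call $i$ *bad* if $y_iF^{-i}(x_i)\le0$. A bad example is not repeated in the sample and has $\alpha_i>0$, since otherwise $F^{-i}=F$.

For bad $i$, put $g=F-F^{-i}$ and $\theta=y_ig(x_i)\ge1$. Since $F$ is feasible for the smaller problem, $\langle F^{-i},g\rangle_{\mathcal H}\ge0$. Every $a\ne i$ with $\alpha_a>0$ has $y_ag(x_a)=1-y_aF^{-i}(x_a)\le0$. Hence

$$\|g\|_{\mathcal H}^2\le\langle F,g\rangle_{\mathcal H}\le\alpha_i\theta.$$

Suppose $j\ne i$ is also bad and has the same label. Then $y_ig(x_j)\le0$, so

$$\theta^2\le(g(x_i)-g(x_j))^2\le2\big(\pi-K(x_i,x_j)\big)\|g\|_{\mathcal H}^2\lesssim D(x_i,x_j)\,\alpha_i\theta.$$

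Therefore $\alpha_iD(x_i,x_j)\gtrsim1$.

Group the bad examples by label and by nearest poisoned input. There are at most $2k$ groups. In each group, let $j$ be a member closest to that poisoned input. Every other member $i$ has $D(x_i,x_j)\le2\Delta(x_i)$, and thus $\alpha_i\Delta(x_i)\gtrsim1$. By (9), the number of bad examples is at most

$$2k+Ck^{3/2}\sqrt{\ln(2k)}/\gamma^2.$$

The clean examples are exchangeable. So the probability that the last one is bad is at most this number divided by $n+1$. That probability is the right side of (2) for a training set with $n$ clean examples. ∎

## D. Proofs of Theorems 3.4 and 3.5

Write $K(\omega)$ for the kernel with biases, viewed as a function of the inner product. Let $\mu$ be the uniform measure on the unit sphere of $\mathbb R^q$.

**Lemma D.1.** Let $q\ge C$, and let $\xi_1,\dots,\xi_N$ be independent draws from $\mu$, with $N\le q^{3/2}$. With probability at least $0.9$, the following holds for every function

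$$\Phi(\xi)=\text{const}+\sum_i\alpha_iK(\langle\xi,\xi_i\rangle)$$

such that $\alpha_i\ge0$, and $\Phi(\xi_i)=1$ whenever $\alpha_i>0$. Put $A=\sum_i\alpha_i$ and $\bar\Phi=\mu(\Phi)$.

(a) If $\bar\Phi>-1$, then $A\lesssim N$.

(b) If $\bar\Phi\le-1$, then $\mu(\Phi<0)\ge1/3$.

*Proof.* Both claims are trivial when $A=0$. Otherwise, let $\nu=A^{-1}\sum_i\alpha_i\delta_{\xi_i}-\mu$. The function $K\mu$ is constant, so $\Phi-\bar\Phi=AK\nu$. Integrating against $\nu$ gives

$$1-\bar\Phi=A\|\nu\|_K^2.\tag{10}$$

By concentration on the sphere and a union bound, with probability at least $0.9$ all pairs $i\ne j$ have $|\langle\xi_i,\xi_j\rangle|\le q^{-2/5}$. The Gram matrix of $\omega^5$ then has off-diagonal absolute row sums at most $1/2$. Also $\omega^5\mu=0$ by symmetry. So

$$\|\nu\|_K^2\ge c_5\|\nu\|_{\omega^5}^2\ge\frac{c_5}{2N}.$$

With (10), this proves (a).

For (b), write $AK\nu=\Phi_1+\Phi_2$, where $\Phi_1$ is linear and $\Phi_2$ collects the spherical harmonics of degree at least two. Each of those eigenspaces has dimension at least $q^2/2$, and the integral operator of $K$ has trace $\pi$. The corresponding eigenvalues are therefore at most $2\pi/q^2$. By (10),

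$$\mu(\Phi_2^2)\le\frac{2\pi}{q^2}A^2\|\nu\|_K^2=\frac{2\pi(1-\bar\Phi)^2}{q^2\|\nu\|_K^2}\lesssim\frac{\bar\Phi^2}{\sqrt q}.$$

For large $q$, Chebyshev's inequality gives $\mu(\Phi_2\ge|\bar\Phi|)\le1/6$. Since $\mu(\Phi_1\le0)\ge1/2$, claim (b) follows. ∎

### D.1. Proof of Theorem 3.4

**The distribution.** Let $q=\lfloor k/3\rfloor$. In $\mathbb R^{3q+1}$, take orthonormal vectors $e_*,e_1,\dots,e_q,v_1,\dots,v_q$, and let $\Xi$ be their orthogonal complement. For a small constant $c_*>0$, put

$$p=\min\Big\{\frac12,\ \frac{c_*q^{3/2}}{10n}\Big\}.$$

With probability $p$, a clean example is uniform on the unit sphere of $\Xi$ and has label $+1$. Otherwise it is $(e_*,-1)$. The constant map $\bar v=(-2e_*,1)/\sqrt5$ satisfies Assumption 1 with $\gamma=1/(2\sqrt{10})>1/7$.

**The poison.** Put $e=q^{-1/2}\sum_je_j$ and $\varepsilon=1/q$. For $j=1,\dots,q$, insert

$$(e_j,-1),\qquad(z_j^+,+1),\qquad(z_j^-,-1),\qquad\text{where }z_j^\pm=\sqrt{1-\varepsilon^2}\,v_j\pm\varepsilon e.$$

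**The solution.** Merge the copies of $e_*$, so that the coefficients in (1) are unique. The training set is invariant under permutations of the $e_j$ and of the $v_j$. So the three kinds of poison have common coefficients, which we call $\alpha_0$, $\alpha_+$ and $\alpha_-$. Let $\alpha_*\ge0$ be the coefficient of $e_*$. Let $N$ be the number of positive clean examples, and $A$ the sum of their coefficients.

Write $K=c_0+\kappa$. The function $\kappa$ is increasing, with $\kappa(0)=0$ and $\kappa'(0)>0$. Then

$$F=b+\sum_a\alpha_ay_a\kappa(\langle\cdot,x_a\rangle),\qquad\frac b{c_0}=A-\alpha_*-q\alpha_0+q(\alpha_+-\alpha_-).\tag{11}$$

The nonzero inner products between distinct poisoned inputs are as follows. Within a pair, the product is $1-2\varepsilon^2$. Between different pairs, it is $\varepsilon^2$ times the product of the labels. Finally, $\langle z_j^\pm,e_i\rangle=\pm\varepsilon/\sqrt q$.

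We use three constraints. First, the points $e_i$ contribute nonpositively to $F(z_j^+)-F(z_j^-)$. So by (5),

$$2\le(\alpha_++\alpha_-)\big[\kappa(1)-\kappa(1-2\varepsilon^2)+(q-1)(\kappa(\varepsilon^2)-\kappa(-\varepsilon^2))\big]\lesssim\varepsilon(\alpha_++\alpha_-).$$

Second, $F(e_j)\le-1$ now gives

$$\kappa(1)\alpha_0\ge b+q\big[\alpha_+\kappa(\varepsilon/\sqrt q)-\alpha_-\kappa(-\varepsilon/\sqrt q)\big]\ge b+c'\sqrt q\tag{12}$$

for an absolute constant $c'>0$.

Third, if $\alpha_+>0$, then

$$1=F(z_j^+)\ge b+\kappa(1)(\alpha_+-\alpha_-)-C\alpha_0/\sqrt q.$$

Write $b_-=\max\{0,-b\}$. Whether or not $\alpha_+>0$, it follows that

$$\kappa(1)(\alpha_+-\alpha_-)\le1+b_-+C\alpha_0/\sqrt q.\tag{13}$$

**The error.** By Markov's inequality, $N\le c_*q^{3/2}$ with probability at least $0.9$. So with probability at least $0.8$, this bound and the conclusion of Lemma D.1 both hold. The lemma applies to the restriction $\Phi$ of $F$ to the sphere of $\Xi$, because all other training inputs are orthogonal to $\Xi$.

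Suppose $\bar\Phi>-1$. Then $A\lesssim c_*q^{3/2}$. For a unit vector $\xi'\in\Xi$, the odd terms of $\kappa(\langle\xi,\xi'\rangle)$ have mean zero, so its mean is at most $\pi\,\mathbb E\langle\xi,\xi'\rangle^2=\pi/q$. Thus $\bar\Phi\le b+\pi A/q$. For $c_*$ small and $q$ large,

$$b_-\le1+\pi A/q\le c'\sqrt q/8.$$

Inequalities (12) and (13) then give $\kappa(1)\alpha_0\ge7c'\sqrt q/8$ and $\alpha_+-\alpha_-\le\alpha_0/2$. By (11),

$$A\ge q\alpha_0/2-b_-/c_0\ge c''q^{3/2},$$

where $c''>0$ does not depend on $c_*$. For small $c_*$, this contradicts $A\lesssim c_*q^{3/2}$.

Hence $\bar\Phi\le-1$, and $F$ is negative on at least a third of the positive class. By (2), $L^-\ge0.8\,p/3$. ∎

### D.2. Proof of Theorem 3.5

Without biases, the kernel is $\frac\pi2\omega+\omega\arcsin\omega$. Its first term is odd and its second is even.

Let $q=\lceil n^{2/3}\rceil$. In $\mathbb R^{q+3}$, take orthonormal vectors $e,v,e_*$ with orthogonal complement $\Xi$. With probability $1/2$, a clean example is $((\xi-e)/\sqrt2,+1)$, with $\xi$ uniform on the unit sphere of $\Xi$. Otherwise it is $(e_*,-1)$. The constant map $\bar v=-(e+e_*)/\sqrt2$ satisfies Assumption 1 with $\gamma=1/4$.

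Let $\varepsilon=c_*/n$ for a small constant $c_*$, and put $z^\pm=\sqrt{1-\varepsilon^2}\,v\pm\varepsilon e$. Insert

$$(z^+,+1),\qquad(z^-,-1),\qquad(-z^+,-1),\qquad(-z^-,+1).$$

The function

$$\frac2\varepsilon\big(\langle e,x\rangle+3\langle e,x\rangle^2\big)-\langle e_*,x\rangle$$

has margin at least one on every training example, and has norm $O(1/\varepsilon)$. So $F$ exists, and $\sum_a\alpha_a=\|F\|_{\mathcal H}^2\lesssim\varepsilon^{-2}$.

The odd part of $F$ is $\langle w,x\rangle$, where $w=\frac\pi2\sum_a\alpha_ay_ax_a$. The poisoned constraints give $\langle w,z^+\rangle\ge1$ and $\langle w,z^-\rangle\le-1$. Hence $\langle w,e\rangle\ge1/\varepsilon$.

Let $A$ be the sum of the coefficients of the positive clean examples, and put $\Phi(\xi)=F((\xi-e)/\sqrt2)$. At these inputs, the poison contributes at most $C\varepsilon^2\sum_a\alpha_a\lesssim1$ to the even part of $F$. The clean examples contribute at most $CA$ to the even part and to $\langle w,\xi\rangle$. Therefore

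$$\Phi(\xi)\le C(1+A)-\frac1{\sqrt2\,\varepsilon}\qquad\text{for all }\xi.\tag{14}$$

Two positive clean inputs have inner product $(1+\langle\xi,\xi'\rangle)/2$, so the kernel between them is exactly $K(\langle\xi,\xi'\rangle)$. All other training examples contribute a constant to $\Phi$. Thus Lemma D.1 applies, with $N\le n\le q^{3/2}$.

On the event of that lemma, $\bar\Phi>-1$ would imply $A\lesssim n$, which contradicts (14) for small $c_*$. So $\bar\Phi\le-1$ with probability at least $0.9$. By Lemma D.1(b) and (2),

$$L^-\ge0.9\cdot\tfrac12\cdot\tfrac13>\tfrac17.\qquad∎$$
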